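# What Contrastive Explanations Certify: Sharp Composition Laws for Embedded Self Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a user may conclude about a reinforcement learning (RL) agent after approving all of its explanations. In the embedded self-prediction (ESP) model, an agent ranks actions by applying a combining function to predictions of its own future features, and it explains a choice by weighting those predictions. Suppose that the predictions are exact, that the user's reward is linear in the features, and that every explanation weight the combiner can produce lies between 1 and $1+\eta$ times the user's weight. We determine the worst-case normalized regret over finite MDPs with effective horizon $H$. It is exactly $\eta H/(1+\eta H)$ for general combiners, $\sqrt{\eta^2H/(32+\eta^2H)}$ up to an additive $3\eta$ for quasi-concave combiners, and exactly $\eta/(1+\eta)$ for concave combiners. For an arbitrary combiner and an unrestricted horizon, we also characterize all outcomes that an agent with exact predictions might have passed up. The only constraints come from concave functions that respect the combiner's ranking.

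## 1 Introduction

An explanation concerns one decision, but a user must decide whether to trust a whole policy. Lin, Lam and Fern (2021) introduced the ESP model to make single explanations dependable. An ESP agent predicts the future accumulation of meaningful features under its own policy, and computes its action values from these predictions alone. Each preference then splits exactly into feature contributions. Lin et al. treat such explanations as certificates of preferences, and suggest that explanations which agree with intuition build confidence in the policy.

In this work, we ask how much confidence is justified. We give the user an ideal audit: all predictions are correct, and every weight in every possible explanation is close to the user's own. Remaining disagreements may still add up over time. The classical analysis of approximate greedy policies allows them to grow linearly with the horizon (Singh and Yee, 1994). A fixed linear combiner, in contrast, pays for its disagreement only once. It is not evident where non-linear combiners fall.

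Our first contribution is a composition theorem with three regimes. Worst-case regret grows linearly with the horizon for general combiners, as its square root for quasi-concave combiners, and not at all for concave combiners. The first and last bounds are exact, and the middle one has a sharp leading constant. The square root arises because a quasi-concave combiner can do no more damage than a bounded change of the transition probabilities. Such changes compose like privacy losses.

Our second contribution is an exact description of what any given combiner certifies when the horizon is unrestricted. Concavity turns out to be the only source of guarantees. For a continuous combiner, one failure of quasi-concavity removes every guarantee at or above the value where it occurs. Our third contribution is a formula that gives the worst-case regret of every combiner, at every horizon, within a factor of two.

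**In Defense of Worst-Case Environments.** A user who can solve the MDP can measure regret directly. Explanations matter most when the user understands the features but not the dynamics. What the explanations establish by themselves is then what holds in all environments. Our lower bounds concern this inference. They do not assert that a particular trained agent behaves badly.

## 2 Audited Self-Prediction Model

We consider finite MDPs with transition function $T$, discount factor $\gamma\in(0,1)$, and horizon $H=1/(1-\gamma)$. Action sets may depend on the state. Policies are stationary and may randomize. Write $|x|=\sum_i x_i$. Feature vectors $F(s,a)$ lie in the simplex
$$D=\{x\in\mathbb R^n_+ : |x|\le 1\},$$
whose vertices are $0,e_1,\dots,e_n$. The user's reward is $|F(s,a)|$. Any linear reward with non-zero weights on bounded features takes this form after the features are rescaled and shifted.

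**Generalized Value Functions (GVFs).** The normalized GVF (Sutton et al., 2011) of a policy $\pi$ is defined by
$$Q_F^\pi(s,a)=(1-\gamma)F(s,a)+\gamma\sum_{s'}T(s,a,s')V_F^\pi(s'),\qquad V_F^\pi(s)=\mathbb E_{a\sim\pi(s)}Q_F^\pi(s,a).$$
These vectors lie in $D$. The user's value is $V^\pi=|V_F^\pi|\in[0,1]$, and $V^*$ is its optimum over policies.

**ESP Agents.** A *combiner* is a function $C:\mathbb R^n_+\to\mathbb R$. A policy $\pi$ is a *$C$-agent* if, in every state $s$, it uses only actions that maximize $C(Q_F^\pi(s,a))$. This is the ESP model with exact self-predictions. Every $C$-agent is a perfectly trained ESP agent for some training reward. Indeed, for any reward discount $\beta<1$, the function $\hat Q=C(Q^\pi_F)$ is the optimal Q-function of the reward $\hat Q(s,a)-\beta\,\mathbb E\max_{a'}\hat Q(s',a')$.

We measure a combiner by
$$\operatorname{Reg}_H(C)=\sup\,\{V^*(s)-V^\pi(s)\},$$
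where the supremum ranges over finite MDPs with horizon $H$, $C$-agents $\pi$, and states $s$.

**Approved Explanations.** Suppose that an action with GVF $x$ is preferred to one with GVF $y$. Lin et al. explain this using the integrated gradient (IG) of Sundararajan et al. (2017):
$$\theta(x,y)=\int_0^1\nabla C\big(y+\alpha(x-y)\big)\,d\alpha,\qquad C(x)-C(y)=\sum_i\theta_i(x,y)(x_i-y_i).$$
A minimal sufficient explanation (MSX) is a smallest set of positive terms in this sum that outweighs all negative terms. The user would give every feature weight 1, but can check weights only up to some tolerance.

**Definition 1 (Alignment).** Let $\eta>0$ and $\kappa=1+\eta$. A combiner is *$\eta$-aligned* if $C(0)=0$ and
$$|y-x|\le C(y)-C(x)\le\kappa|y-x|\qquad\text{whenever }0\le x\le y\text{ coordinatewise}.$$

For continuously differentiable $C$, the inequalities say exactly that all IG weights lie in $[1,\kappa]$. Thus every displayed contribution has the sign the user expects, and the expected size up to a factor $\kappa$.

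## 3 Composition Laws for Approved Explanations

A combiner is *quasi-concave* if every set $\{C\ge c\}$ is convex. Such a combiner never ranks a mixture of two futures below both of them. In this section, alignment, concavity and quasi-concavity are required on all of $\mathbb R^n_+$.

**Theorem 1.** *Fix $\eta>0$ and $H>1$. Let the suprema below range over all $n$ and all $\eta$-aligned combiners of the stated type.*

*(a) For general combiners,*
$$\sup_C\operatorname{Reg}_H(C)=\frac{\eta H}{1+\eta H}.$$

*(b) For quasi-concave combiners,*
$$\left|\,\sup_C\operatorname{Reg}_H(C)-\sqrt{\frac{\eta^2H}{32+\eta^2H}}\,\right|\le 3\eta.$$

*(c) For concave combiners,*
$$\sup_C\operatorname{Reg}_H(C)=\frac{\eta}{1+\eta}.$$

*The lower bounds hold already for smooth combiners and for MDPs that have at most two actions per state and are acyclic apart from absorbing states. In these MDPs the $C$-agent is unique and deterministic, and every MSX has size one. Two features suffice in (b) and (c).*

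The proof is in Appendices A–C. To certify a small constant regret, the user must therefore check weights to a precision of order $1/H$, $1/\sqrt H$ or $1$, according to the type of combiner. Since the agent in each lower bound is unique, the loss cannot be avoided by training toward a different fixed point of the same combiner.

**The Square-Root Law.** A Bellman backup averages future GVFs. For concave $C$, Jensen's inequality shows that the combined value of the average is at least the average combined value. For aligned quasi-concave $C$, we show that this stays true after the probabilities are reweighted by factors whose ratios are at most $\kappa$. It takes about $1/\eta^2$ steps to distinguish the reweighted process from the true one, and this bounds the regret. For the lower bound, we build a combiner whose level sets are line segments that tilt slightly back and forth. It makes the agent evaluate an upward-drifting random walk as though it drifted downward.

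**Predictable Futures and Inexact GVFs.** Two further bounds show when the horizon is harmless and how prediction error enters.

**Proposition 1.** *Let $C$ be $\eta$-aligned. Below, expectations are over $s'\sim T(s,a,\cdot)$ and $a'\sim\pi(s')$.*

*(i) Let $\pi$ be a $C$-agent and let $\nu=\max_{s,a}\mathbb E\,\|Q_F^\pi(s',a')-\mathbb E\,Q_F^\pi(s',a')\|_1$. Then $V^*-V^\pi\le 2\eta+\eta\nu H/2$.*

*(ii) Let $C$ also be concave, and let $\pi$ be greedy for $C(\hat Q_F)$, where $\hat Q_F$ takes values in $D$. If $\|\hat Q_F(s,a)-(1-\gamma)F(s,a)-\gamma\,\mathbb E\,\hat Q_F(s',a')\|_1\le\epsilon$ for all $(s,a)$, then $V^*-V^\pi\le\eta/\kappa+2\epsilon H$.*

In particular, a deterministic $C$-agent in a deterministic MDP has regret at most $2\eta$ for every $\eta$-aligned combiner.

## 4 Certificates for an Arbitrary Combiner

We now drop alignment and all regularity assumptions. Suppose that an agent correctly reports the future $x$. We ask which futures it might have obtained instead.

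**Definition 2 (Forgoable Outcomes).** A point $z\in D$ is *forgoable at* $x\in D$ if, for every $\xi>0$, there are a finite MDP, a discount factor, a $C$-agent $\pi$, a policy $\pi'$ and a state $s$ with $V_F^\pi(s)=x$ and $\|V_F^{\pi'}(s)-z\|_2\le\xi$.

This notion does not refer to the user's reward, so it also serves users with non-linear preferences over GVFs. Let $\mathcal G(C)$ be the set of bounded functions $G:D\to\mathbb R$ that respect the combiner's ranking, meaning that $C(x)\ge C(y)$ implies $G(x)\ge G(y)$.

**Theorem 2.** *For any combiner $C$, the point $z$ is forgoable at $x$ if and only if every concave $G\in\mathcal G(C)$ satisfies*
$$G(x)\ \ge\ (1-|z|)\,G(0)+\sum_i z_i\,G(e_i).\tag{1}$$

For example, if $C$ is concave, $C(0)=0$, and all $C(e_i)>0$, then (1) gives $V^*(s)\le C(V_F^\pi(s))/\min_iC(e_i)$. Given exact predictions, this certificate takes $n+1$ evaluations of the combiner, whatever the size of the MDP.

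Call $y$ a *dip* of $C$ if it lies on a segment $[y_1,y_2]\subset D$ with $C(y)<\min\{C(y_1),C(y_2)\}$.

**Corollary 1.** *If $C$ is continuous and has a dip $y$, then every $z\in D$ is forgoable at every $x$ with $C(x)\ge C(y)$.*

A twice differentiable combiner has a dip at any interior point where it curves upward in a direction orthogonal to its gradient. A ReLU combiner has one at any interior kink where it is locally the maximum of two affine maps with linearly independent gradients.

**Finite Horizons.** At a fixed horizon, a small failure of concavity has a limited cost. For bounded $G$, define its disagreement with the user and its Jensen gap by
$$\operatorname{dis}(G)=\sup_{x\in D}\big(G(x)-|x|\big)-\inf_{x\in D}\big(G(x)-|x|\big),\qquad J(G)=\sup_X\big(\mathbb E\,G(X)-G(\mathbb EX)\big).$$
Here $X$ ranges over random vectors with finitely many values in $D$. Note that $J(G)=0$ exactly when $G$ is concave.

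**Theorem 3.** *For any combiner $C$ and any $H>1$,*
$$\operatorname{Reg}_H(C)\ \le\ \inf_{G\in\mathcal G(C)}\big\{\operatorname{dis}(G)+H\,J(G)\big\}\ \le\ 2\operatorname{Reg}_H(C).$$

Thus disagreement with the user is paid for once, while non-concavity is paid for at every step. The proofs for this section are in Appendix D.

## 5 Related Work

The ESP model and its IG explanations are due to Lin et al. (2021), building on sufficient explanations for linear models (Khan et al., 2009; Juozapaitis et al., 2019). Their theory concerns the convergence of tabular training and the soundness of single explanations. Policy certificates (Dann et al., 2019) bound sub-optimality using confidence estimates from data. Our bounds use only the combiner and the accuracy of its inputs. The upper bound in Theorem 1(a) is a multiplicative form of the standard greedy-policy argument (Singh and Yee, 1994).

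Non-linear scalarization is known to break Bellman optimality (Roijers et al., 2013). In economic terms, a $C$-agent is a consistent planner (Strotz, 1955) without expected-utility preferences. That such preferences can lead to dominated choices is classical (Machina, 1989; Gustafsson, 2022). Green (1987) relates the shape of preferences to exploitability by an outside party who offers lotteries. Our trap in Section 6 is in this tradition. The closest quantitative work we know is by Kleinberg et al. (2016), who bound the loss of self-predicting agents with present bias on deterministic graphs. Their bias concerns time, whereas ours concerns features and compounds only through randomness.

Several tools are borrowed. Lemma 2 uses expectiles (Newey and Powell, 1987) and their representation as reweighted means (Bellini et al., 2014). These reweightings satisfy the bounded-range condition of differential privacy (Durfee and Rogers, 2019). Square-root composition and the extremal role of biased coins are known there (Dwork et al., 2010; Dong et al., 2020). The new steps are to derive the condition from quasi-concavity and to realize the biased coins with one aligned combiner. That combiner is a betweenness utility (Dekel, 1986). Concave representations of preferences were studied by Debreu (1976) and Kannai (1977), and Theorem 2 identifies their role in certifying sequential behavior. Its proof uses the extremal-function method of Burkholder (1984).

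## 6 Worked Case Studies

The examples below are calculations, not experiments. They address three questions: 1) What does a misleading approved explanation look like? 2) What is gained by using one combiner in all states? 3) How far apart are the three laws?

**A Two-Feature Trap.** Take $H=100$ and $C(x)=x_1+x_2+0.1\max(x_1,x_2)$. In state $i\in\{1,2\}$ the agent can *stop* and receive $0.2e_i$ forever. It can also *go*, which yields $(0.5,0.5)$ for one step and leads to a uniformly random one of the two states.

If the agent always stops, then in state 1 its predictions are $(0.2,0)$ for stopping and $(0.104,0.104)$ for going. The IG weights are $(1.1,1)$, and the contributions are $+0.1056$ and $-0.104$. State 2 is symmetric, so always stopping is a $C$-agent. Each explanation shows a close decision with nearly correct weights. Yet always going yields $(0.5,0.5)$, which is better in both features and has five times the value.

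**State-Dependent Weights.** Now let stopping in state $i$ yield $ve_i$. Let going lead deterministically to the other state $j$, with feature $e_j$. Consider an agent outside the ESP model that, in state $i$, puts weight $\kappa$ on feature $i$ and weight 1 on feature $j$. Always stopping is self-consistent whenever $v>1/(1+\eta H)$, while $V^*=1$. So approved weights alone allow the linear law even in deterministic MDPs. Proposition 1(i) shows that a single combiner rules this out for deterministic agents.

**Comparing the Laws.** Lin et al. use $\gamma=0.9999$ in their strategy game. At this horizon and a tolerance of one percent, Theorem 1 gives the following values.

| Combiner | Worst-case regret |
|---|---|
| General | $0.990$ |
| Quasi-concave | $0.174\pm0.030$ |
| Concave | $0.010$ |

## 7 Summary

We determined how approved explanations compose into guarantees for ESP agents with exact predictions. In the worst case, general, quasi-concave and concave combiners lose linearly, as a square root, and independently of the horizon. For any combiner, all guarantees that hold across environments and horizons come from concave functions that respect its ranking. This supports building concavity into the combiner, for example with a minimum of affine maps or a negated input-convex network (Amos et al., 2017). Our guarantees assume accurate predictions in all states, including those the agent avoids. We leave open what can be certified from a sample of states, and how a concavity constraint affects training.

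## A Notation and Stop-Go MDPs

For a $C$-agent $\pi$, write $x_{sa}=Q_F^\pi(s,a)$ and $c(s)=\max_aC(x_{sa})$. The GVF equation says that
$$x_{sa}=\mathbb E X_{sa},\qquad X_{sa}=\begin{cases}F(s,a)&\text{with probability }1-\gamma,\\ x_{s'a'}&\text{with probability }\gamma\,T(s,a,s')\,\pi(a'\mid s').\end{cases}\tag{2}$$
In the second case $C(X_{sa})=c(s')$.

An aligned combiner satisfies $|x|\le C(x)\le\kappa|x|$. Hence
$$V^\pi\ge c/\kappa\qquad\text{and}\qquad V^\pi\ge c-\eta.\tag{3}$$
Comparing two points with their coordinatewise minimum also shows that $C(x)-(1+\eta/2)|x|$ is $\eta/2$-Lipschitz in $\ell_1$. In particular, $C$ is $\kappa$-Lipschitz.

We often use the following *comparison principle*, obtained by iterating its hypothesis. If $g(s)\ge(1-\gamma)r(s,a)+\gamma\,\mathbb E\,g(s')$ for all $(s,a)$, then $g$ is at least the normalized value of every policy for the reward $r$.

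To *stop at* $y\in D$ is to receive feature $y$ and enter an absorbing state whose only action has feature $y$. This action has GVF $y$ under every policy. A *stop-go system* has countably many states $k$, each with two actions. One stops at $y_k$. The other, *go*, has feature $f_k$ and a finitely supported next-state distribution $P(k,\cdot)$.

**Lemma 1.** *Fix an initial state $k_0$ and an integer $N\ge1$. Suppose that*
$$C(y_k)>C\Big((1-\gamma)f_k+\gamma\sum_jP(k,j)\,y_j\Big)\tag{4}$$
*for all $k$ reachable from $k_0$ in fewer than $N$ steps. Let $U$ be the user's value of always going from $k_0$. Then there is a finite MDP, acyclic apart from absorbing states, whose unique $C$-agent always stops and has regret at least $U-|y_{k_0}|-\gamma^N$.*

*Proof.* Add the time step to the state, and allow only stopping at time $N$. By (4) and backward induction, stopping is the unique greedy action everywhere. The policy that goes until time $N$ has value at least $U-\gamma^N$. ∎

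In all our lower bounds, the chosen GVF exceeds the rejected one in exactly one coordinate. All IG weights are positive, so every MSX has size one.

## B Proofs for General and Concave Combiners

**Proof of Theorem 1(a).** Let $R=\max_s(V^*(s)-V^\pi(s))$ be attained at $s$, and let $a$ be optimal there. Then
$$\kappa V^\pi(s)\ge c(s)\ge|x_{sa}|\ge V^*(s)-\gamma R.$$
Substituting $V^\pi(s)=V^*(s)-R$ gives $(\kappa-\gamma)R\le\eta V^*(s)\le\eta$. Thus $R\le\eta H/(1+\eta H)$.

For the lower bound, fix $v\in(1/(1+\eta H),1)$, so that $\kappa v>1-\gamma+\gamma v$. For $\tau>0$, define the smooth aligned combiner
$$C(x)=|x|+\eta\tau\log\Big(\frac1n\sum_i e^{x_i/\tau}\Big).$$
Use states $1,\dots,n$ with $y_k=ve_k$, $f_k=(1/n,\dots,1/n)$, and uniform $P(k,\cdot)$. The left side of (4) is at least $\kappa v-\eta\tau\log n$. The right side equals $(1+\eta/n)(1-\gamma+\gamma v)$. So (4) holds if we first take $n$ large and then $\tau$ small. Here $U=1$. Apply Lemma 1, and let $N\to\infty$ and $v\downarrow1/(1+\eta H)$. ∎

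**Proof of Theorem 1(c).** Jensen's inequality and (2) give $c(s)\ge(1-\gamma)|F(s,a)|+\gamma\,\mathbb E\,c(s')$ for every $a$. Hence $c\ge V^*$, and (3) gives $V^*-V^\pi\le1-1/\kappa=\eta/(1+\eta)$.

For the lower bound, take $C(x)=\kappa x_1+x_2$ and a single choice between stopping at $ve_1$ and stopping at $e_2$. Let $v\downarrow1/\kappa$. ∎

**Proof of Proposition 1.** (i) Fix $(s,a)$ and put $y=\mathbb E\,x_{s'a'}$. Alignment gives
$$C(x_{sa})\ge(1-\gamma)|F(s,a)|+C(y)-\kappa(1-\gamma)|y|\ge(1-\gamma)\big(|F(s,a)|-\eta\big)+\gamma C(y),$$
where the second step uses $C(y)\ge|y|$ and $|y|\le1$. The Lipschitz bound in Appendix A gives $C(y)\ge\mathbb E\,c(s')-\eta\nu/2$. By comparison, $c\ge V^*-\eta-\eta\nu H/2$. Now apply (3).

(ii) Put $\hat c(s)=\max_aC(\hat Q_F(s,a))$. Concavity and the $\kappa$-Lipschitz property give
$$\hat c(s)\ge(1-\gamma)|F(s,a)|+\gamma\,\mathbb E\,\hat c(s')-\kappa\epsilon,$$
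so $\hat c\ge V^*-\kappa\epsilon H$. Policy evaluation is a $\gamma$-contraction, so $\|\hat Q_F(s,a)-Q_F^\pi(s,a)\|_1\le\epsilon H$. Therefore $V^\pi\ge\hat c/\kappa-\epsilon H\ge V^*/\kappa-2\epsilon H$. ∎

## C Proof of the Square-Root Law

Throughout this appendix, let $B=\sqrt{\eta^2H/(32+\eta^2H)}$.

### C.1 Upper Bound

The first lemma replaces Jensen's inequality.

**Lemma 2.** *Let $C$ be $\eta$-aligned and quasi-concave, and let $X$ take finitely many values in $\mathbb R^n_+$. There is a positive random variable $L$, which is a function of $C(X)$, such that*
$$\mathbb EL=1,\qquad\max L\le\kappa\min L,\qquad C(\mathbb EX)\ge\mathbb E[L\,C(X)].$$

*Proof.* Put $Z=C(X)\ge0$. If $Z$ is constant, take $L=1$. Otherwise, the intermediate value theorem gives $m\in(\min Z,\max Z)$ with
$$\mathbb E(Z-m)_+=\kappa\,\mathbb E(m-Z)_+>0.$$
Let $L$ be proportional to $\kappa$ on $\{Z\le m\}$ and to $1$ on $\{Z>m\}$, with $\mathbb EL=1$. Then $\mathbb E[LZ]=m$. It remains to show that $C(\mathbb EX)\ge m$.

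We move features from the good outcomes to the bad ones. On $\{Z>m\}$, choose $Y$ on the segment $[0,X]$ with $C(Y)=m$. Alignment gives $|X-Y|\ge(Z-m)/\kappa$. So the non-negative vector $d=\mathbb E[(X-Y)\mathbf 1_{Z>m}]$ satisfies $|d|\ge\mathbb E(m-Z)_+>0$. On $\{Z\le m\}$, put $Y=X+(m-Z)\,d/|d|$. Alignment gives $C(Y)\ge m$ there too. Finally,
$$\mathbb EY=\mathbb EX-d+\frac{\mathbb E(m-Z)_+}{|d|}\,d\le\mathbb EX$$
coordinatewise. Monotonicity and quasi-concavity give $C(\mathbb EX)\ge C(\mathbb EY)\ge m$. ∎

The next lemma supplies a potential that controls products of these reweightings. Put $\alpha=B+2\eta$. We may assume $\alpha<1$, since otherwise the upper bound is trivial. For $\lambda>0$, define
$$p=\frac{1+\alpha}{2\alpha}>1,\qquad\phi(\lambda)=\alpha\min\{\lambda^p,\lambda^{1-p}\},\qquad W(\lambda)=(1-\lambda)_++\phi(\lambda).$$

**Lemma 3.** *Let $L>0$ take finitely many values, with $\mathbb EL=1$ and $\max L\le\kappa\min L$. Let $E$ be an event of probability $1-\gamma$. Then for all $\lambda>0$,*
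$$\mathbb E\big[\mathbf 1_E\,(1-\lambda L)_++\mathbf 1_{E^c}\,W(\lambda L)\big]\le W(\lambda).$$

*Proof.* Since $\alpha(2p-1)=1$, the one-sided derivatives of $W$ agree at $1$. On both sides of $1$ we have $W''(\lambda)=p(p-1)\phi(\lambda)/\lambda^2$, so $W$ is twice continuously differentiable.

The variable $L$ lies in $[1/\kappa,\kappa]$. Its range has length at most $\eta\min L\le\eta$, so $\operatorname{Var}L\le\eta^2/4$. For $\ell\in[1/\kappa,\kappa]$ we have $\kappa^{-p}\le\phi(\lambda\ell)/\phi(\lambda)\le\kappa^p$.

The left side of the claim equals $\mathbb E\,W(\lambda L)-\mathbb E[\mathbf 1_E\,\phi(\lambda L)]$. By Taylor's theorem, it is at most
$$W(\lambda)+\phi(\lambda)\Big(\frac{\eta^2}{8}\,p(p-1)\,\kappa^{p+2}-\frac{\kappa^{-p}}{H}\Big).$$
The term in parentheses is non-positive, because
$$\frac{\eta^2H}{8}\,p(p-1)\,\kappa^{2p+2}=\frac{B^2}{1-B^2}\cdot\frac{1-\alpha^2}{\alpha^2}\cdot\kappa^{3+1/\alpha}\le\Big(1-\frac{2\eta}{\alpha}\Big)^2e^{4\eta/\alpha}\le1.\qquad∎$$

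**Proof of the upper bound in Theorem 1(b).** Let
$$M=\sup_{s,\ \lambda>0}\{V^*(s)-\lambda c(s)-W(\lambda)\},$$
which is finite. Fix $s$ and an optimal action $a$, and put $r=|F(s,a)|\in[0,1]$. Apply Lemma 2 to $X_{sa}$, and let $E$ be the first case of (2). Then
$$c(s)\ge\mathbb E\big[L\,(\mathbf 1_E\,r+\mathbf 1_{E^c}\,c(s'))\big],\qquad V^*(s)=\mathbb E\big[\mathbf 1_E\,r+\mathbf 1_{E^c}\,V^*(s')\big].$$
Subtracting and using Lemma 3 gives
$$V^*(s)-\lambda c(s)\le\mathbb E\big[\mathbf 1_E\,(1-\lambda L)_++\mathbf 1_{E^c}\,(W(\lambda L)+M)\big]\le W(\lambda)+\gamma M.$$
Thus $M\le\gamma M$, and so $M\le0$. Taking $\lambda=1$ gives $V^*-c\le\alpha$. By (3), $V^*-V^\pi\le B+3\eta$. ∎

### C.2 Lower Bound

Put $t=\sqrt{\eta^2+32/H}$, so that $B=\eta/t$ and $\eta\le t$. If $t\ge1/3$, then $B-3\eta\le0$ and there is nothing to prove. Assume $t<1/3$, and define
$$b=\frac{\eta(1-3t)}4,\qquad\zeta=\sqrt{1-\gamma^2+b^2},\qquad\mu=\frac{1+\zeta}{\gamma-b},\qquad\rho=\frac{\gamma+b}{1+\zeta}.$$
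We have $1-\gamma\le t^2/32$ and $b^2\le\zeta^2\le2/H+\eta^2/16=t^2/16$. It follows that
$$\frac1\mu<\rho<1<\mu\le\frac{1+t/4}{1-t/3}\le1+t,\qquad\frac b\zeta\ge\frac{\eta(1-3t)}{t}=B-3\eta.\tag{5}$$

**The Random Walk.** For $k\in\mathbb Z$, let $r_k$ equal $0$, $1/2$ or $1$ when $k<0$, $k=0$ or $k>0$, respectively. Let $v$ be the unique bounded solution of
$$v_k=(1-\gamma)r_k+\frac{\gamma-b}2\,v_{k+1}+\frac{\gamma+b}2\,v_{k-1}.\tag{6}$$
This is the value of a walk that drifts downward.

Put $g_k=\frac{1-\gamma}{\zeta}\min\{\mu^k,\rho^k\}$. Using $\gamma^2-b^2=1-\zeta^2$, one checks that $g$ solves (6) with $r_k$ replaced by $\mathbf 1_{k=0}$. Summing that equation gives $\sum_kg_k=1$. Hence
$$v_k=\sum_jr_j\,g_{k-j}\in(0,1),\qquad v_{k+1}-v_k=\frac{g_k+g_{k+1}}2>0.$$
Consecutive terms of $g$ have ratio in $[1/\mu,\mu]$. By these formulas, so do consecutive terms of $v$ and consecutive increments of $v$. With (5), this gives
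$$v_{k+1}-v_{k-1}\le(2+t)\min\{v_{k+1}-v_k,\ v_k-v_{k-1}\},\qquad v_{k+1}-v_{k-1}\le2t\,v_k.\tag{7}$$
The formula for $v_k$ also gives $v_{-1}=v_0/\mu$ and $1-v_1=\rho(1-v_0)$. Substituting these in (6) at $k=0$ yields $\zeta v_0=(\zeta-b)/2$. That is,
$$1-2v_0=b/\zeta.\tag{8}$$

**The Stop-Go System.** We use two features, with indices read modulo 2. In state $k\in\mathbb Z$, let $y_k=v_ke_k$ and $f_k=r_ke_{k+1}$. Going moves to $k\pm1$ with probability $(\gamma\pm b)/(2\gamma)$, so the true walk drifts upward.

Since $r_k=1-r_{-k}$, reflecting (6) shows that always going from $k$ has value $1-v_{-k}$. Starting at $k_0=0$, equation (8) gives $U-|y_0|=b/\zeta$.

The vectors $f_k$, $y_{k-1}$ and $y_{k+1}$ lie on the same axis. By (6), the argument on the right side of (4) is $q_ke_{k+1}$, where
$$q_k=v_k+b\,(v_{k+1}-v_{k-1}).$$
Fix $N$. It remains to find a smooth, aligned, quasi-concave $C$ with $C(v_ke_k)>C(q_ke_{k+1})$ for $-N\le k\le N$.

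**The Combiner.** Put
$$b'=\frac{\eta(1-t)}{4+6t},\qquad\sigma=b'(2+t),\qquad\omega=2b't.$$
Then $b'>b$, because $(1-3t)(1+3t/2)<1-t$. Also,
$$2\sigma+2\omega=\eta(1-t)\le\eta(1-\eta)\le1-1/\kappa.\tag{9}$$

For $i=1,2$, define $h_i$ on $[0,\infty)$ as follows. Set $h_i(v_k)=b'(v_{k+1}-v_{k-1})$ if $-N\le k\le N$ and $k\not\equiv i\pmod 2$. Set $h_i(v_k)=0$ for all other $k$. Interpolate linearly, and let $h_i$ vanish outside $[v_{-N-1},v_{N+1}]$. On each interval $[v_k,v_{k+1}]$, the function $h_i$ vanishes at an endpoint. So (7) gives
$$-\sigma\le h_i'\le\sigma,\qquad0\le h_i(c)\le\omega c.\tag{10}$$

Let $u_i(c)=c+h_i(c)$, which is strictly increasing. For $-N\le k\le N$ we have $u_k(v_k)=v_k$ and $u_{k+1}(v_k)>q_k$. Hence some $c_k$ slightly below $v_k$ satisfies
$$u_k(c_k)<v_k,\qquad u_{k+1}(c_k)>q_k.\tag{11}$$
Now convolve each $h_i$ with a smooth symmetric probability density of sufficiently small support. This preserves (10), the finitely many strict inequalities (11), and the vanishing of $h_i$ near $0$. We keep the same names for the smoothed functions.

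Set $C_0(0)=0$. For $x\neq0$, let $C_0(x)$ be the unique $c>0$ with
$$\frac{x_1}{u_1(c)}+\frac{x_2}{u_2(c)}=1.$$
Each set $\{C_0\ge c\}$ is the intersection of $\mathbb R^2_+$ with a half-plane, so $C_0$ is quasi-concave. It equals $|x|$ near $0$, and it is smooth elsewhere by the implicit function theorem. Differentiating gives
$$\frac1{\partial_iC_0(x)}=\sum_j\frac{x_j}{u_j(c)}\cdot\frac{u_i(c)}{u_j(c)}\,u_j'(c).$$
By (10), the right side is a convex combination of numbers between $(1-\sigma)/(1+\omega)$ and $(1+\sigma)(1+\omega)$.

Let $C=(1+\sigma)(1+\omega)\,C_0$. Its partial derivatives are at least $1$. By (9), they are at most
$$\frac{(1+\sigma)(1+\omega)^2}{1-\sigma}\le\frac1{(1-\sigma)^2(1-\omega)^2}\le\frac1{1-2\sigma-2\omega}\le\kappa.$$
So $C$ is $\eta$-aligned. By (11), $C_0(v_ke_k)>c_k>C_0(q_ke_{k+1})$, which proves (4). Lemma 1 and (5) give regret at least $B-3\eta-\gamma^N$. Letting $N\to\infty$ completes the proof of Theorem 1(b). ∎

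## D Proofs for Arbitrary Combiners

Both converse directions use one construction. Fix $C$ and $H$. For $y\in D$, let $Y_H(y)$ be the convex hull of all vectors $Q_F^{\pi'}(s,a)$ obtained as follows: the MDP is finite with horizon $H$, the policy $\pi'$ is arbitrary, and some $C$-agent $\pi$ in that MDP has $C(Q_F^\pi(s,a))\le C(y)$. For $w\in\mathbb R^n$, define
$$G_H^w(y)=\sup\{w\cdot z:z\in Y_H(y)\}.$$

**Lemma 4.** *(i) For each $z\in Y_H(y)$, some finite MDP with horizon $H$ has a $C$-agent $\pi$, a policy $\pi'$ and a state $s$ with $V_F^\pi(s)=y$ and $V_F^{\pi'}(s)=z$.*

*(ii) The function $G_H^w$ belongs to $\mathcal G(C)$, and $w\cdot y\le G_H^w(y)\le\|w\|_\infty$.*

*(iii) If $X$ takes finitely many values in $D$, then*
$$G_H^w(\mathbb EX)\ge(1-\gamma)\,w\cdot\mathbb EX+\gamma\,\mathbb E\,G_H^w(X).$$

*Proof.* (i) Write $z$ as a convex combination of finitely many vectors $Q_F^{\pi_j'}(s_j,a_j)$. Take the disjoint union of their MDPs, agents and policies. Add a state $s$ with no incoming transitions. Give it a copy of each action $(s_j,a_j)$, and one more action that stops at $y$. Stopping is greedy at $s$, so we let $\pi$ stop. Let $\pi'$ randomize among the copies with the given coefficients.

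(ii) The set $Y_H(y)\subset D$ depends on $y$ only through $C(y)$, and it grows with $C(y)$. An absorbing state with feature $y$ shows that $y\in Y_H(y)$.

(iii) Let $X=y_j$ with probability $p_j$, and put $y=\mathbb EX$. Choose any $z_j\in Y_H(y_j)$. By (i), realize the pairs $(y_j,z_j)$ at states $s_j$ of disjoint MDPs. Add a state whose only action has feature $y$ and moves to $s_j$ with probability $p_j$. Its GVF under the agent is $y$. Hence $(1-\gamma)y+\gamma\sum_jp_jz_j\in Y_H(y)$. Take the inner product with $w$, and then the supremum over the $z_j$. ∎

**Proof of Theorem 2.** Write $\bar G(z)$ for the right side of (1). It is the affine function that agrees with $G$ at the vertices of $D$.

For necessity, let $G\in\mathcal G(C)$ be concave, so that $G\ge\bar G$. Given a $C$-agent $\pi$, put $g(s)=\max_aG(x_{sa})$. Every action used by $\pi$ attains this maximum. Jensen's inequality and (2) give
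$$g(s)\ge(1-\gamma)\,\bar G(F(s,a))+\gamma\,\mathbb E\,g(s')\qquad\text{for all }(s,a).$$
Since $\bar G$ is affine, comparison gives $g(s)\ge\bar G(V_F^{\pi'}(s))$ for every $\pi'$. Concavity also gives $G(V_F^\pi(s))\ge g(s)$. As $\bar G$ is continuous, (1) holds for every $z$ that is forgoable at $x$.

For sufficiency, suppose that $z$ is not forgoable at $x$. By Lemma 4(i), there is $\xi>0$ such that $z$ has distance at least $\xi$ from $Y_H(x)$ for every $H$. These sets are convex, so there are unit vectors $w_H$ with
$$w_H\cdot z\ge G_H^{w_H}(x)+\xi.$$
Choose a sequence $H\to\infty$ along which $w_H\to w$. Let $G$ be the pointwise lower limit of $G_H^{w_H}$ along this sequence. By Lemma 4(ii), $G\in\mathcal G(C)$ and $G(y)\ge w\cdot y$ for all $y$. Taking lower limits in Lemma 4(iii) shows that $G$ is concave. But
$$\bar G(z)\ge w\cdot z\ge G(x)+\xi,$$
so (1) fails. ∎

**Proof of Corollary 1.** Order the endpoints so that $C(y_1)\le C(y_2)$, and let $G\in\mathcal G(C)$ be concave. Then $G(y)\ge\min\{G(y_1),G(y_2)\}=G(y_1)$. Every $y'\in D$ near $y$ has $C(y')<C(y_1)$, and hence $G(y')\le G(y_1)\le G(y)$. Thus $y$ is a local maximum of the concave function $G$, and therefore a global one. If $C(x)\ge C(y)$, then $G(x)=\max G$, so (1) holds for every $z$. ∎

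**Proof of Theorem 3.** Let $G\in\mathcal G(C)$. Add a constant so that $|x|\le G(x)\le|x|+\operatorname{dis}(G)$ on $D$. For a $C$-agent, put $g(s)=\max_aG(x_{sa})$. By (2) and the definition of $J$,
$$g(s)\ge(1-\gamma)|F(s,a)|+\gamma\,\mathbb E\,g(s')-J(G).$$
Comparison gives $g\ge V^*-HJ(G)$. Since $V^\pi\ge g-\operatorname{dis}(G)$, the first inequality follows.

For the second, take $G=G_H^w$ with $w=(1,\dots,1)$, and write $R=\operatorname{Reg}_H(C)$. Parts (i) and (ii) of Lemma 4 give $|y|\le G(y)\le|y|+R$, so $\operatorname{dis}(G)\le R$. Part (iii) gives
$$\mathbb E\,G(X)-G(\mathbb EX)\le(1-\gamma)\,\mathbb E\big[G(X)-|X|\big]\le R/H.$$
Hence $\operatorname{dis}(G)+HJ(G)\le2R$. ∎
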